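\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newcommand{\Ns}{{\mathscr N}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rl}{\rightleftharpoons}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A graphical characterization of global stability for mass-action modification cycles with shared enzymes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graphical stability certificates are known for post-translational modification (PTM) networks in which every conversion has its own enzyme. In a cell, however, enzymes are shared. We study closed mass-action networks of single-site PTM cycles that compete for enzymes which are not themselves modified. Each cycle has two different enzymes and one intermediate complex per conversion. We prove that such a network has a globally exponentially stable steady state in every proper stoichiometric class, for all rate constants, if and only if its enzyme--substrate graph is a forest. For an arbitrary graph, global stability holds whenever the Michaelis constants satisfy a product identity around every closed path. If the enzymes divide into kinases and phosphatases, this condition is sharp: when it fails, some catalytic constants and total amounts give multiple steady states. The proof rests on an explicit dissipation inequality for one cycle under arbitrary positive enzyme signals, and uses no separation of time scales. We also characterize mass-action global stability for all rate constants among networks with multi-form proteins and cascades, provided that no protein acts on itself and any two proteins are linked by at most one conversion.
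\end{abstract}

\section{Introduction}
Cells process signals by attaching chemical groups to proteins and removing them again. The rate constants of these reactions are rarely known, and protein abundances vary from cell to cell. One would therefore like to tell from the wiring of a Biological Interaction Network (BIN) whether it always settles to a single steady state. This is a basic question in the theory of Post-Translational Modification (PTM) systems \cite{conradi18}.

The elementary unit of such systems is the PTM cycle, or futile cycle,
\begin{equation}\label{e.cycle}
X_1+E_1\rl C_1\longrightarrow X_2+E_1,\qquad X_2+E_2\rl C_2\longrightarrow X_1+E_2 .
\end{equation}
Angeli and Sontag \cite{angeli08} proved that it is globally convergent, and their result has been extended to processive mechanisms \cite{conradi15,eithun17}. Robust Lyapunov Functions (RLFs) \cite{learn} and contraction \cite{contraction,duvall} give related results for all monotone kinetics. Al-Radhawi \cite{radhawi23} showed that such certificates can be read off a graph: a linear network keeps its RLF when its reactions are replaced by enzymatic mechanisms. That work asks for a modular theory in which the PTM cycle is a stable building block.

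The construction in \cite{radhawi23} introduces a new enzyme for each reaction, whereas a real kinase or phosphatase has many substrates. Consider $n$ copies of \eqref{e.cycle} that use one kinase and $n$ different phosphatases. Every cycle is stable in isolation, but each one withholds kinase from the others. Is the whole network stable? Does it stay stable if the phosphatases take on further substrates? At which point does sharing destroy stability?

For two cycles, Feliu and Wiuf \cite{feliu12} counted the steady states. The steady state is unique if one enzyme is shared, and there can be several if both are. Uniqueness does not exclude oscillation, and to our knowledge global convergence has not been established even for two cycles with a common kinase. The usual certificates are unavailable. The network is not weakly reversible, so it is not complex balanced \cite{horn72}. It also has no kinetics-independent nonexpansive norm, and hence no RLF of the kinds constructed in \cite{radhawi23} (Remark \ref{r.norlf}).

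In this work we answer these questions for closed networks with mass-action kinetics. The main step is a dissipation inequality for a single cycle (Theorem \ref{th.diss}). Weighted sums of its storage function are strict Lyapunov functions for networks of cycles with unmodified enzymes, of any size, as long as the Michaelis constants are \emph{balanced} (Theorem \ref{th.balanced}). Balance is automatic when the enzyme--substrate graph is a forest. In a kinase--phosphatase network it is also necessary for the steady state to be unique for all values of the remaining parameters (Theorem \ref{th.sharp}). We then allow proteins with many forms and proteins that act on one another, assuming that no protein acts on itself and that no pair is linked twice. In this class, a connected network is globally stable for all rate constants exactly when it is a tree of PTM cycles or a network with private enzymes as in \cite{radhawi23} (Theorem \ref{th.char}).

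Several ingredients have a history. Summing storage functions over an interconnection goes back to Willems \cite{willems72} and to Moylan and Hill \cite{moylan78}. Supply rates that pair the time derivatives of an input and an output appear in the $\delta$-passivity of Fox and Shamma \cite{fox13}. One term of our storage function is an $\alpha$-divergence \cite{amari16}. What is specific to the present setting is the use of the \emph{reciprocal} of the free enzyme concentration as the input, and of an exponent $\alpha$ that varies with the state.

Section 2 fixes the notation. Section 3 presents the dissipation inequality, and Section 4 applies it to networks of cycles. The graphical characterization is in Section 5, and Section 6 contains examples. The longer proofs are collected in the Appendix.

\section{Background and Notation}
\subsection{Enzymatic networks}
\subsubsection{The stoichiometry}
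We start from a closed linear network, that is, a finite directed graph without self-arcs or repeated arcs. Its vertices $X_i$ are called \emph{forms}, its arcs \emph{conversions}, and its connected components \emph{proteins}. Each protein is assumed to be strongly connected, which is necessary for a positive steady state to exist. A protein is \emph{modified} if it has at least two forms. A directed cycle of conversions is called a \emph{circuit}.

\begin{definition}
Assign to each conversion $j:X_{\sigma(j)}\to X_{\pi(j)}$ a form $X_{\eps(j)}$, different from its two ends, called its \emph{enzyme}. The associated \emph{enzymatic network} $\Ns$ consists of the reactions
\begin{equation}\label{e.mech}
X_{\sigma(j)}+X_{\eps(j)}\rl C_j\longrightarrow X_{\pi(j)}+X_{\eps(j)},
\end{equation}
with a separate complex $C_j$ for each $j$.
\end{definition}

An ordinary enzyme is thus a protein with one form. We assume that every such protein catalyzes some conversion. An enzyme is \emph{private} if it is unmodified and catalyzes exactly one conversion.

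\subsubsection{Kinetics and dynamics}
The kinetics is mass-action. The binding, unbinding and catalytic constants in \eqref{e.mech} are $a_j,b_j,k_j>0$, and we write
\[
\gamma_j=b_j+k_j,\qquad K_j=\gamma_j/a_j .
\]
The number $K_j$ is the \emph{Michaelis constant} of $j$. The concentrations satisfy
\begin{align}
\dot c_j&=a_jx_{\sigma(j)}x_{\eps(j)}-\gamma_jc_j,\label{e.odec}\\
\dot x_i&=\sum_{\pi(j)=i}k_jc_j-\sum_{\sigma(j)=i}(\dot c_j+k_jc_j)-\sum_{\eps(j)=i}\dot c_j .\label{e.odex}
\end{align}
Let $\Gamma$ be the stoichiometry matrix. A \emph{stoichiometric class} is the intersection of a translate of $\operatorname{Im}\Gamma$ with the nonnegative orthant. It is \emph{proper} if it contains a positive point. The total amount of each protein, free and bound, is conserved, so the classes are compact, convex and forward invariant. If no modified protein is an enzyme, these totals determine the class.

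As in \cite{radhawi23}, we give a name to the property of interest:
\begin{quote}
$(\star)$ Every proper stoichiometric class contains exactly one steady state. It is positive, and it is globally exponentially stable relative to the class, boundary included.
\end{quote}
A steady state is \emph{linearly unstable} if its Jacobian has an eigenvalue with positive real part. A linearly unstable positive steady state rules out $(\star)$.

\subsection{Graphical representation}
\begin{definition}
The \emph{interaction graph} of $\Ns$ is the undirected multigraph whose vertices are the proteins. It has one edge for each conversion, joining the protein that is converted to the protein that supplies the enzyme. The network is \emph{simple} if no edge joins a protein to itself and no two edges join the same pair of proteins.
\end{definition}

\begin{definition}
An enzymatic network is a \emph{cycle network} if all enzymes are unmodified, every modified protein has two forms, and the two conversions of each modified protein have different enzymes. It is a \emph{kinase--phosphatase network} if, in addition, the enzymes can be divided into two sets so that each modified protein uses one enzyme from each set.
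\end{definition}

A cycle network is a collection of copies $Q$ of \eqref{e.cycle} with any pattern of sharing between different copies. It is always simple, and its interaction graph is the bipartite enzyme--substrate graph. To avoid confusion with PTM cycles, we call a cycle of this graph a \emph{ring}. A ring consists of distinct enzymes $E_1,\dots,E_n$ and distinct PTM cycles $Q_1,\dots,Q_n$, with $n\ge2$, such that
\begin{equation}\label{e.ring}
Q_l\text{ has a conversion }j_l\text{ catalyzed by }E_l\text{ and a conversion }f_l\text{ catalyzed by }E_{l+1},
\end{equation}
where $E_{n+1}=E_1$.

\subsection{Networks with private enzymes}
The following result is known. It comes from the theory of compartmental systems \cite{maeda78} and the modifications of \cite{radhawi23}. The Appendix includes a short proof of the form that we use.

\begin{theorem}[\cite{maeda78,radhawi23}]\label{th.private}
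If all the enzymes of an enzymatic network are private, then $(\star)$ holds for all rate constants.
\end{theorem}

\begin{remark}\label{r.norlf}
The certificates of \cite{radhawi23} do not survive sharing. Let an enzyme $E$ of a cycle network catalyze conversions $j$ and $g$. Under general monotone kinetics, the derivatives of the rates with respect to their reactants are arbitrary positive numbers. Set the derivative of the binding rate of $j$ with respect to $E$ equal to one, do the same for the catalytic rate of $j$, and let all the others tend to zero. The limiting linear system has a solution in $\operatorname{Im}\Gamma$ with $c_g\equiv2$, $c_j\equiv x_E\equiv-1$ and $\dot x_{\pi(j)}\equiv-1$, which is unbounded. Hence no norm is nonexpansive for all monotone kinetics. By \cite[Theorem 3.3]{contraction}, there is no RLF of the form $\|B\Gamma R(x)\|_\infty$, where $R$ is the rate vector and $B$ is a constant matrix. The Sum-of-Currents and Max-Min functions of \cite{radhawi23} both have this form.
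\end{remark}

\section{The PTM Cycle as a Dissipative Module}
\subsection{Definitions}
Consider one cycle $Q$ as in \eqref{e.cycle}, and regard the free concentrations $u_1,u_2$ of its enzymes as inputs. For $i=1,2$ put
\[
y_i=x_i+c_i,\qquad v_i=k_ic_i,\qquad q_i=\frac{u_ix_i}{K_ic_i}.
\]
Here $y_i$ is the pool of substrate in the $i$th form, and $v_i$ is the $i$th catalytic rate. The number $q_i$ is the rate at which $C_i$ is formed divided by the rate at which it is consumed. The cycle obeys
\begin{equation}\label{e.module}
\dot c_i=\gamma_ic_i(q_i-1),\qquad \dot y_2=-\dot y_1=v_1-v_2 .
\end{equation}
We say that $Q$ is \emph{at rest} if $q_1=q_2=1$ and $v_1=v_2$.

\begin{definition}
The \emph{storage function} of $Q$ is the following function of positive $(x,c,u)$:
\begin{equation}\label{e.V}
V_Q=\sum_{i=1}^2\gamma_ix_i\Big(\ln q_i+\frac1{q_i}-1\Big)+W .
\end{equation}
For $v_1\ge v_2$, the last term is
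\begin{equation}\label{e.W}
W=\frac1\alpha\int_{v_2}^{v_1}\Big(1-\big(v_2/\xi\big)^\alpha\Big)\,d\xi,
\qquad \alpha=\frac1{1+s},\qquad s=\ln\Big(1+\frac{y_1}{2y_2}\Big).
\end{equation}
For $v_2\ge v_1$, it is given by \eqref{e.W} with the indices $1$ and $2$ exchanged.
\end{definition}

Each of the two expressions for $W$ is smooth and vanishes, together with its gradient, on $v_1=v_2$. Therefore $V_Q$ is $C^1$. It is nonnegative, and it vanishes exactly when $Q$ is at rest. Like an RLF, it is written without reference to the location of a steady state. Unlike an RLF, it uses the form of the kinetics.

\subsection{Main Result}
\begin{theorem}\label{th.diss}
For any positive rate constants there is a continuous function $\cD_Q\ge0$ of positive $(x,c,u)$, vanishing exactly when $Q$ is at rest, such that
\begin{equation}\label{e.diss}
\dot V_Q=K_1\frac{\dot u_1\dot c_1}{u_1^2}+K_2\frac{\dot u_2\dot c_2}{u_2^2}-\cD_Q
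\end{equation}
along every positive solution of \eqref{e.module} with positive $C^1$ inputs $u_1,u_2$.
\end{theorem}

The proof is in the Appendix. Two features of \eqref{e.diss} make it suitable for interconnection. First, the factor $\dot u_i/u_i^2$ is the same for all the cycles that use a given enzyme, and their complexes appear linearly. Second, the coefficients $K_i$ are constants.

\section{Global Stability of Cycle Networks}
\subsection{Balanced Michaelis constants}
\begin{definition}
The Michaelis constants of a cycle network are \emph{balanced} if every ring \eqref{e.ring} satisfies
\begin{equation}\label{e.bal}
K_{j_1}K_{j_2}\cdots K_{j_n}=K_{f_1}K_{f_2}\cdots K_{f_n}.
\end{equation}
\end{definition}

Balance is equivalent to the existence of positive weights $\theta_Q$ for the cycles and $\omega_E$ for the enzymes such that
\begin{equation}\label{e.weights}
\theta_QK_j=\omega_E\quad\text{whenever $j$ is a conversion of $Q$ catalyzed by $E$.}
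\end{equation}
Indeed, \eqref{e.weights} can always be solved along a spanning forest of the interaction graph. Each remaining edge closes a ring, and \eqref{e.weights} for that edge is \eqref{e.bal} for that ring. Conversely, multiplying \eqref{e.weights} around a ring gives \eqref{e.bal}.

\subsection{Main Result}
We need two auxiliary facts, both proved in the Appendix.

\begin{lemma}\label{l.pos}
Suppose that no modified protein is an enzyme. Then every solution in a proper class is positive for all $t>0$. Its $\omega$-limit set is a compact subset of the positive orthant.
\end{lemma}

\begin{lemma}\label{l.hurwitz}
In a cycle network with balanced Michaelis constants, the Jacobian at every positive steady state is Hurwitz on $\operatorname{Im}\Gamma$.
\end{lemma}

\begin{theorem}\label{th.balanced}
Let $\Ns$ be a mass-action cycle network with balanced Michaelis constants, and choose weights as in \eqref{e.weights}. Then $V=\sum_Q\theta_QV_Q$ satisfies
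\begin{equation}\label{e.Vdot}
\dot V=-\sum_E\omega_E\Big(\frac{\dot u_E}{u_E}\Big)^2-\sum_Q\theta_Q\cD_Q
\end{equation}
on the positive orthant, where $u_E$ is the free concentration of $E$. Both $V$ and $-\dot V$ are positive except at steady states, and $(\star)$ holds.
\end{theorem}

\begin{proof}
Multiply \eqref{e.diss} by $\theta_Q$ and sum over $Q$. By \eqref{e.weights} and the conservation of $E$, the terms belonging to an enzyme $E$ add up to
\[
\omega_E\frac{\dot u_E}{u_E^2}\sum_{j\text{ catalyzed by }E}\dot c_j=-\omega_E\frac{\dot u_E^2}{u_E^2}.
\]
This proves \eqref{e.Vdot}. If $V=0$ or $\dot V=0$, then every cycle is at rest, so the state is a steady state.

Fix a proper class. By Lemma \ref{l.pos} and LaSalle's principle, every $\omega$-limit set in it consists of positive steady states. Each of these is locally exponentially stable by Lemma \ref{l.hurwitz}, so every solution converges to one of them. Their basins are disjoint, relatively open, and cover the class. The class is connected, so there is only one. Finally, local exponential stability and global attraction on a compact class imply global exponential stability.
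\end{proof}

A forest has no rings, and so there is nothing to check in \eqref{e.bal}.

\begin{corollary}\label{c.forest}
If the interaction graph of a cycle network is a forest, then $(\star)$ holds for all rate constants.
\end{corollary}

\subsection{Sharpness of the balance condition}
For kinase--phosphatase networks, no weaker condition on the Michaelis constants alone can replace \eqref{e.bal}.

\begin{theorem}\label{th.sharp}
Let $\Ns$ be a kinase--phosphatase network, and fix positive numbers $K_j$. The following are equivalent:
\begin{enumerate}
\item The numbers $K_j$ are balanced.
\item Property $(\star)$ holds for all rate constants that have these Michaelis constants.
\item For all such rate constants, no stoichiometric class contains two positive steady states.
\end{enumerate}
\end{theorem}

Theorem \ref{th.balanced} gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. The remaining implication extends the two-cycle example of \cite{feliu12} and is proved in the Appendix.

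\section{Graphical Characterization}
We now turn to enzymatic networks in which proteins may have any number of forms and may catalyze one another's conversions. Theorem \ref{th.private} and Corollary \ref{c.forest} provide two families that are stable for all rate constants. Among connected simple networks there are no others.

\begin{theorem}\label{th.char}
Let $\Ns$ be a simple enzymatic network with mass-action kinetics. The following are equivalent:
\begin{enumerate}
\item Property $(\star)$ holds for all rate constants.
\item No choice of rate constants gives a linearly unstable positive steady state.
\item The network satisfies the three conditions below.
\begin{enumerate}
\item[\textbf{G1.}] No form of a modified protein is an enzyme.
\item[\textbf{G2.}] Every enzyme that acts on a protein with three or more forms is private.
\item[\textbf{G3.}] The interaction graph is a forest.
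\end{enumerate}
\end{enumerate}
In particular, a cycle network satisfies $(\star)$ for all rate constants if and only if its interaction graph is a forest.
\end{theorem}

\begin{proof}
Clearly $1\Rightarrow2$. The implication $2\Rightarrow3$ is proved in the Appendix. Assume 3. The components of the interaction graph evolve independently, so we may assume that the graph is connected. If some protein has three or more forms, then by G1 and G2 the network consists of this protein and its private enzymes, and Theorem \ref{th.private} applies. Otherwise, G1 and simplicity show that $\Ns$ is a cycle network, and Corollary \ref{c.forest} applies by G3.
\end{proof}

Conditions G1--G3 can be checked by inspection, or in time linear in the size of the network.

\section{Applications}
\subsection{One kinase with many substrates}
The example of the Introduction is
\[
S_i+E\rl C_i\longrightarrow P_i+E,\qquad P_i+F_i\rl D_i\longrightarrow S_i+F_i,\qquad i=1,\dots,n .
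\]
Its interaction graph is a tree. Hence $(\star)$ holds for every $n$ and all rate constants, however strongly the kinase is saturated. A strict Lyapunov function is $\sum_iV_{Q_i}/K_i$, where $K_i$ is the Michaelis constant of $E$ for $S_i$.

\subsection{Joining networks through an enzyme}
Take two disjoint cycle networks with balanced Michaelis constants, and identify one enzyme of the first with one enzyme of the second. No ring is created, so the joined network satisfies $(\star)$. Its Lyapunov function is the sum of the two original ones, after one of them has been multiplied by a constant. In particular, a new cycle that uses one existing enzyme and one new enzyme can be attached with arbitrary rate constants. For balanced cycle networks, this is a stability-preserving graph modification in the spirit of \cite{radhawi23}.

\subsection{A common kinase and a common phosphatase}
Let $n\ge2$ substrates share both enzymes, with Michaelis constants $K_i$ for the kinase and $K_i'$ for the phosphatase. Balance means that $K_i/K_i'$ does not depend on $i$. In that case $(\star)$ holds, whatever the catalytic constants. Otherwise, some catalytic constants and totals give multiple steady states by Theorem \ref{th.sharp}.

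More generally, a cycle network with any graph satisfies $(\star)$ if each enzyme has the same Michaelis constant for all its substrates. One takes $\theta_Q=1$ in \eqref{e.weights}.

\subsection{The PTM star and cascades}
The PTM star of \cite{radhawi23} is one substrate with $n$ alternative modifications, each with its own pair of enzymes. It satisfies $(\star)$ by Theorem \ref{th.private}. For $n\ge2$ it has at least three forms. If one of its enzymes is shared with one additional PTM cycle, then G2 fails and some rate constants give an unstable steady state. The same conclusion follows from G1 when the modified form of one cycle is the kinase of another. Thus the single-site cycle tolerates competition for its enzymes, while larger modules and cascade connections do not do so for all rate constants.

\section{Conclusion}
We have shown that the mass-action PTM cycle is dissipative with respect to a supply rate that is compatible with competition for enzymes. This gives explicit Lyapunov functions for all cycle networks with balanced Michaelis constants. It also leads to a necessary and sufficient graphical condition for a simple enzymatic network to be globally stable for all rate constants.

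The results concern closed networks with the mechanism \eqref{e.mech} and mass-action kinetics. We have not classified non-simple networks, which include bifunctional enzymes and distributive multisite modification by a single enzyme.

\section*{Appendix: Proofs}

\subsubsection*{Proof of Theorem \ref{th.diss}}
We use four nonnegative convex functions:
\begin{align*}
\ell(\rho)&=\rho-\ln(1+\rho), & h(\rho)&=(1+\rho)\ln(1+\rho)-\rho &&(\rho>-1),\\
\psi(p)&=e^p-1-p, & \chi(\tau)&=\tau+(1-\tau)\ln(1-\tau) &&(p\ge0,\ 0\le\tau<1).
\end{align*}
Note that $h(\rho)=\rho\ln(1+\rho)-\ell(\rho)$. Maximizing over $p$ gives Young's inequality $p\rho\le\psi(p)+h(\rho)$ for $p,\rho\ge0$. The expansions
\[
\psi(p)=\sum_{m\ge2}\frac{p^m}{m!},\qquad \chi(\tau)=\sum_{m\ge2}\frac{\tau^m}{m(m-1)}
\]
show that $\psi(p)/p^2$ and $\chi(\tau)/\tau^2$ are increasing. We begin with two scalar inequalities.

\begin{lemma}\label{l.young}
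Let $x,c,\gamma>0$, $0<v\le\gamma c$, $p\ge0$ and $\rho>-1$. Then
\[
\gamma vp\rho\le\gamma^2x\frac{\rho^2}{1+\rho}+\gamma^2c\,h(\rho)+\frac{v^2}{x+c}\,\psi(p).
\]
\end{lemma}

\begin{proof}
We may assume $\rho>0$. Since $\ell(r)\le r^2/(1+r)$, for $N\ge1$ we have
\[
\frac{d}{dN}\frac{h(N\rho)}N=\frac{\ell(N\rho)}{N^2}\le\frac{\rho^2}{1+\rho},
\qquad\text{and so}\qquad
\frac{h(N\rho)}N\le h(\rho)+(N-1)\frac{\rho^2}{1+\rho}.
\]
Take $N=(x+c)/c$. Apply Young's inequality to $vp/(\gamma c)$ and $N\rho$, and multiply by $\gamma^2c/N$:
\[
\gamma vp\rho\le\frac{(\gamma c)^2}{x+c}\,\psi\Big(\frac{vp}{\gamma c}\Big)+\gamma^2c\,\frac{h(N\rho)}N .
\]
Because $v\le\gamma c$ and $\psi(p)/p^2$ is increasing, the first term is at most $v^2\psi(p)/(x+c)$. The bound on $h(N\rho)/N$ and the identity $c(N-1)=x$ finish the proof.
\end{proof}

\begin{lemma}\label{l.scalar}
Let $s>0$, $0\le\tau<1$, $A=e^s-1$ and $B=e^s-2+e^{-s}$. Then
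\[
(A+B)\chi(\tau)-\psi(s\tau)-\tfrac12A\tau^2\ge\tfrac14s\tau^4 .
\]
\end{lemma}

\begin{proof}
The power series give
\[
\chi(\tau)\ge\frac{\tau^2}2+\frac{\tau^3}6+\frac{\tau^4}{12},\qquad
\psi(s\tau)\le\frac{s^2\tau^2}2+\frac{s^3\tau^3}6+\Big(\psi(s)-\frac{s^2}2-\frac{s^3}6\Big)\tau^4 .
\]
Hence the left side of the claim is at least $d_2(\tau^2-\tau^3)+d_3(\tau^3-\tau^4)+d_4\tau^4$, where
\[
d_2=\frac{B-s^2}2,\qquad d_3=\frac{2B}3+\frac A6-\frac{s^2}2-\frac{s^3}6,\qquad d_4=\frac{3B}4+\frac A4-\psi(s).
\]
Now $B\ge s^2+s^4/12$ and $A\ge s^2/2$. Therefore $d_2\ge0$ and $d_3\ge s^2(2s^2-6s+9)/36\ge0$. Finally, $d_4=s-\frac34(1-e^{-s})\ge s/4$.
\end{proof}

We now compute $\dot V_Q$. By symmetry, and since $V_Q$ is $C^1$, it is enough to consider an instant at which $\delta:=v_1-v_2\ge0$. Put $\rho_i=q_i-1$.

\medskip\noindent\emph{Step 1: the binding terms.} Let $U_i=\gamma_ix_i(\ln q_i+1/q_i-1)$. Then
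\[
\dot U_i=\gamma_ix_i\frac{\rho_i\dot q_i}{q_i^2}+\gamma_i\dot x_i\Big(\ln q_i-\frac{\rho_i}{q_i}\Big).
\]
The definition of $q_i$ and \eqref{e.module} give $K_i\dot c_i/u_i=\gamma_ix_i\rho_i/q_i$ and $\dot u_i/u_i=\dot q_i/q_i+\gamma_i\rho_i-\dot x_i/x_i$. Multiplying these and subtracting $\dot U_i$, we obtain
\[
K_i\frac{\dot u_i\dot c_i}{u_i^2}-\dot U_i=\gamma_i^2x_i\frac{\rho_i^2}{q_i}-\gamma_i\dot x_i\ln q_i .
\]
Moreover, $\dot x_1=-\delta-\gamma_1c_1\rho_1$ and $\dot x_2=\delta-\gamma_2c_2\rho_2$. With
\[
G_i=\gamma_i^2\Big(x_i\frac{\rho_i^2}{q_i}+c_i\rho_i\ln q_i\Big)\ge0,
\]
it follows that
\begin{equation}\label{e.step1}
\sum_{i=1}^2\Big(K_i\frac{\dot u_i\dot c_i}{u_i^2}-\dot U_i\Big)=G_1+G_2+\delta(\gamma_1\ln q_1-\gamma_2\ln q_2).
\end{equation}
The last term has no definite sign. The purpose of $W$ is to compensate for it.

\medskip\noindent\emph{Step 2: the derivative of $W$.} Let $\varphi(\xi)=1-(v_2/\xi)^\alpha$, and define $\tau$ by
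\[
v_1\tau=\alpha W=\int_{v_2}^{v_1}\varphi(\xi)\,d\xi .
\]
Then $0\le v_1\tau\le\delta<v_1$, and $\tau>0$ when $\delta>0$. Regard $W$ as a function of $(v_1,v_2,\alpha)$. Differentiation under the integral sign gives
\[
v_2\frac{\partial W}{\partial v_2}=v_1\tau-\delta,\qquad
\alpha^2\frac{\partial W}{\partial\alpha}=-\int_{v_2}^{v_1}\chi(\varphi(\xi))\,d\xi .
\]
Since $W=(1+s)v_1\tau$ is homogeneous of degree one in $(v_1,v_2)$, Euler's identity gives $v_1\,\partial W/\partial v_1=sv_1\tau+\delta$.

Let $A,B$ be as in Lemma \ref{l.scalar}. By \eqref{e.W},
\[
A=\frac{y_1}{2y_2},\qquad A+B=A(2-e^{-s})=\frac{y_1(y_1+y_2)}{y_2(y_1+2y_2)} .
\]
Hence \eqref{e.module} yields
\[
\dot s=\frac{\delta}{y_1+2y_2}-\frac\delta{y_2}=-\frac{A+B}{y_1}\,\delta,\qquad
\dot\alpha=\alpha^2\,\frac{A+B}{y_1}\,\delta .
\]
Using also $\dot v_i=\gamma_i\rho_iv_i$, we get
\begin{equation}\label{e.step2}
\dot W=(sv_1\tau+\delta)\gamma_1\rho_1+(v_1\tau-\delta)\gamma_2\rho_2-\cD_3,\qquad
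\cD_3:=\frac{A+B}{y_1}\,\delta\int_{v_2}^{v_1}\chi(\varphi(\xi))\,d\xi .
\end{equation}
Subtracting \eqref{e.step2} from \eqref{e.step1} proves \eqref{e.diss} with $\cD_Q=\cD_1+\cD_2+\cD_3$, where
\begin{align*}
\cD_1&=G_1-\gamma_1\delta\,\ell(\rho_1)-\gamma_1v_1s\tau\rho_1,\\
\cD_2&=G_2+\gamma_2(\delta-v_1\tau)\,\ell(\rho_2)-\gamma_2v_1\tau\ln q_2 .
\end{align*}
At $\delta=0$ this reduces to $\cD_Q=G_1+G_2$. The same value is obtained from the side $\delta\le0$, so $\cD_Q$ is continuous.

\medskip\noindent\emph{Step 3: positivity.} If $\delta=0$, then $\cD_Q=G_1+G_2$ vanishes exactly when $q_1=q_2=1$. Suppose that $\delta>0$.

We have $\delta\le v_1\le\gamma_1c_1$. Using this, and then Lemma \ref{l.young} with $p=s\tau$, we find
\[
\cD_1\ge\gamma_1^2x_1\frac{\rho_1^2}{1+\rho_1}+\gamma_1^2c_1h(\rho_1)-\gamma_1v_1s\tau\rho_1\ge-\frac{v_1^2}{y_1}\,\psi(s\tau).
\]

If $q_2\le1$, all three terms of $\cD_2$ are nonnegative. If $q_2>1$, then both $\rho_2^2/q_2=4\sinh^2(\frac12\ln q_2)$ and $\rho_2\ln q_2$ are at least $(\ln q_2)^2$. In that case $\cD_2\ge y_2z^2-v_1\tau z$ with $z=\gamma_2\ln q_2$. In either case,
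\[
\cD_2\ge-\frac{v_1^2\tau^2}{4y_2}=-\frac{v_1^2}{y_1}\cdot\frac{A\tau^2}2 .
\]

The mean of $\varphi$ over $[v_2,v_1]$ is $v_1\tau/\delta\ge\tau$. Jensen's inequality and the monotonicity of $\chi(\tau)/\tau^2$ give
\[
\cD_3\ge\frac{A+B}{y_1}\,\delta^2\chi\Big(\frac{v_1\tau}\delta\Big)\ge\frac{v_1^2}{y_1}(A+B)\chi(\tau).
\]

Adding the three bounds and applying Lemma \ref{l.scalar}, we conclude that
\[
\cD_Q\ge\frac{v_1^2\,s\,\tau^4}{4y_1}>0 .
\]
\strut\hfill$\square$

\subsubsection*{Proof of Lemma \ref{l.pos}}
This is a siphon argument, as in \cite{angeli07}. On a compact class, each concentration $z$ satisfies $\dot z\ge-Lz$ for some $L$. Thus, if $z$ vanishes at a time $t_1>0$, it vanishes on $[0,t_1]$, and then identically by analyticity. Let $Z$ be the set of species whose concentrations vanish identically.

If an enzyme were in $Z$, its equation would force all its complexes into $Z$, and its total would be zero. So $Z$ contains no enzyme. Consequently $C_j\in Z$ implies $X_{\sigma(j)}\in Z$ by \eqref{e.odec}. Also, $X_i\in Z$ implies $C_j\in Z$ for every $j$ with $\pi(j)=i$. By strong connectivity, a nonempty $Z$ contains all the forms and complexes of some protein. This is impossible in a proper class, so $Z$ is empty.

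The image of the class under the time-one map is therefore a compact subset of the positive orthant. It contains every solution from time one onward. \hfill$\square$

\subsubsection*{Proof of Theorem \ref{th.private}}
It suffices to treat one modified protein. Fix a proper class, and eliminate each enzyme by writing its free concentration as its total minus $c_j$. At positive states, the Jacobian of the remaining system is irreducible, with nonnegative off-diagonal entries and zero column sums. By the Perron--Frobenius theorem it is Hurwitz on the subspace of vectors with zero sum.

A steady state exists by Brouwer's theorem, and it is positive by Lemma \ref{l.pos}. The difference between a positive solution and this steady state solves a linear equation whose matrix is an average of such Jacobians. The transition matrices of that equation are positive and column stochastic. They strictly decrease the $\ell_1$ norm of every nonzero vector with zero sum. Lemma \ref{l.pos} and LaSalle's principle now give global convergence, and hence $(\star)$. \hfill$\square$

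\subsubsection*{Proof of Lemma \ref{l.hurwitz}}
Let a tilde denote a perturbation of a positive steady state, and let $J_Q=v_1=v_2$ be the steady rate of the cycle $Q$. The linearization of \eqref{e.module} is
\[
\dot{\tilde c}_i=-(\gamma_i+a_iu_i)\tilde c_i+a_iu_i\tilde y_i+a_ix_i\tilde u_i,\qquad
\dot{\tilde y}_1=k_2\tilde c_2-k_1\tilde c_1 .
\]
On $\operatorname{Im}\Gamma$ we have $\tilde y_2=-\tilde y_1$, and $\tilde u_E$ is minus the sum of the $\tilde c_j$ over the conversions catalyzed by $E$. Put
\[
H_Q=\frac1{2J_Q}\Big(\tilde y_1^2+\sum_{i=1}^2\frac{k_i}{a_iu_i}\tilde c_i^2\Big).
\]
The products $\tilde y_1\tilde c_i$ cancel in $\dot H_Q$. Since $k_ix_i/(J_Qu_i)=K_i/u_i^2$ at a steady state,
\[
\dot H_Q=\sum_{i=1}^2\Big(K_i\frac{\tilde u_i\tilde c_i}{u_i^2}-m_i\tilde c_i^2\Big),\qquad
m_i=\frac{k_i(\gamma_i+a_iu_i)}{J_Qa_iu_i}>0 .
\]
The form $H=\sum_Q\theta_QH_Q$ is positive definite on $\operatorname{Im}\Gamma$. By \eqref{e.weights}, the first terms in $\dot H$ add up to $-\sum_E\omega_E\tilde u_E^2/u_E^2$. Hence $\dot H\le0$, with equality only if all $\tilde c_j$ vanish. If they vanish identically, then $\tilde u\equiv0$, and the equation for $\tilde c_i$ gives $\tilde y_i\equiv0$. LaSalle's principle completes the proof. \hfill$\square$

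\subsubsection*{Proof of Theorem \ref{th.sharp}}
It remains to show that unbalanced constants allow two positive steady states in one class. We use the standard degree argument; see \cite{conradi17}.

Let $T_Q>0$ be the total substrate of the cycle $Q$, and let $u$ be the vector of free enzyme concentrations. At a positive steady state, each conversion $j$ of $Q$ has $c_j=J_Q/k_j$ and $x_{\sigma(j)}=K_jc_j/u_{\eps(j)}$. Therefore
\[
J_Q=\frac{T_Q}{Z_Q(u)},\qquad Z_Q(u)=\sum_{j\in Q}\frac1{k_j}\Big(1+\frac{K_j}{u_{\eps(j)}}\Big).
\]
Conversely, these formulas give a positive steady state for every positive $u$.

Define matrices $M,N$, with rows indexed by enzymes and columns by cycles, as follows. If $E$ catalyzes the conversion $j$ of $Q$, then $M_{EQ}=1/k_j$ and $N_{EQ}=K_j/k_j$. All other entries are zero. The vector of enzyme totals is $F(u)=u+MJ(u)$, and
\[
DF(\mathbf 1)=I+M\operatorname{diag}\big(T_Q/Z_Q(\mathbf 1)^2\big)N^T .
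\]

Take a ring \eqref{e.ring} with $\Lambda:=\prod_lK_{j_l}/\prod_lK_{f_l}\ne1$. Its length $n$ is even, because kinases and phosphatases alternate. Set $k_{j_1}=\sqrt\Lambda$ and all other $k_j=1$. Choose any $b_j>0$, and put $a_j=(b_j+k_j)/K_j$. The $n\times n$ submatrices $M_0,N_0$ that belong to the ring satisfy
\[
\det M_0=\Lambda^{-1/2}-1,\qquad \det N_0=(\Lambda^{1/2}-1)\prod_lK_{f_l} .
\]
These have opposite signs, so $\det(I+LM_0N_0^T)<0$ for large $L$. Choose $T_Q=LZ_Q(\mathbf 1)^2$ on the ring, and take the other $T_Q$ positive and small. Then $\det DF(\mathbf 1)<0$.

For $0\le r\le1$, let $F_r(u)=u+rMJ(u)$. Since $J_Q/k_j\le T_Qu_{\eps(j)}/K_j$, there is a constant $L'$ with $u\le F_r(u)\le L'u$ componentwise. All solutions of $F_r(u)=F(\mathbf 1)$ thus lie in one compact subset of the positive orthant. By homotopy invariance, $F$ has degree $1$ at the value $F(\mathbf 1)$. The solution $u=\mathbf 1$ has index $-1$, so there is a second solution. It gives a second positive steady state with the same totals. \hfill$\square$

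\subsubsection*{Proof of Theorem \ref{th.char}, $2\Rightarrow3$}
We construct a linearly unstable positive steady state whenever one of G1--G3 fails. Following Clarke \cite{clarke80}, we parametrize Jacobians by fluxes and reciprocal concentrations.

Let $J$ be a positive circulation on the conversions, meaning that inflow equals outflow at each form. Let $w_i>0$ and $k_j,b_j>0$ be arbitrary. The point $x_i=1/w_i$, $c_j=J_j/k_j$ is a steady state for $a_j=\gamma_jc_jw_{\sigma(j)}w_{\eps(j)}$. From now on, $x$ and $c$ denote perturbations of this point. In the limit $b_j\to0$, the eigenvalue equations of the Jacobian are
\begin{equation}\label{e.eig}
\begin{aligned}
(\lambda+k_j)c_j&=\kappa_jx_{\sigma(j)}+\mu_jx_{\eps(j)},\\
\lambda x_i&=\sum_{\pi(j)=i}k_jc_j-\sum_{\sigma(j)=i}(\lambda+k_j)c_j-\sum_{\eps(j)=i}\lambda c_j,
\end{aligned}
\end{equation}
where $\kappa_j=J_jw_{\sigma(j)}$ and $\mu_j=J_jw_{\eps(j)}$.

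Call a triple $(\kappa,\mu,k)$ \emph{attainable} if it is a limit of triples of this form. Eigenvalues depend continuously on the matrix. Hence it suffices to find an attainable triple for which \eqref{e.eig} has a nonzero solution with $\lambda$ in $\mathbb H=\{\operatorname{Re}\lambda>0\}$. We use two families.
\begin{enumerate}
\item[(A1)] Any nonnegative circulation $J$, together with any $w\ge0$ and $k\ge0$, gives an attainable triple. Indeed, positive circulations exist by strong connectivity, and a small one can be added to $J$.
\item[(A2)] Assume G1, and fix an enzyme $E$. Then every nonnegative triple in which $\mu$ is supported on the conversions catalyzed by $E$ is attainable.
\end{enumerate}
To verify (A2), we may take $\kappa$, $k$ and the permitted entries of $\mu$ to be positive. On each modified protein, let $(1/w_i)$ be a stationary vector of the Markov chain with rates $\kappa_j$. Then $J_j=\kappa_j/w_{\sigma(j)}$ is a circulation. By simplicity, $E$ catalyzes at most one conversion $j$ of this protein, and we can scale the stationary vector so that $J_j=\mu_j$. Finally, take $w=1$ at $E$ and $w=0$ at the other enzymes.

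In the constructions below, all parameters that are not mentioned are zero. If $\kappa_j=\mu_j=0$, we take $c_j=0$. A coordinate $x_i$ that enters no right side of \eqref{e.eig} is determined by its own equation and can be ignored.

One configuration will recur. Put
\[
Y_m(\lambda)=1-(1+\lambda)^{-m}.
\]
Its real part is positive on $\overline{\mathbb H}\setminus\{0\}$. Take a circuit of $n\ge2$ conversions through a form $X_i$. Give them $k=1$ and $\mu=0$, with $\kappa=L$ on the conversion leaving $X_i$ and $\kappa=1$ on the others. The flux $Lx_i$ leaves $X_i$, and each of the $n$ complexes and $n-1$ intermediate forms multiplies it by $(1+\lambda)^{-1}$. If nothing else acts on the intermediate forms, the circuit contributes $-LY_{2n-1}(\lambda)x_i$ to $\lambda x_i$. We call this a \emph{return circuit of strength $L$} at $X_i$.

\begin{lemma}\label{l.core}
For every $m\ge3$ there is $\beta>0$ such that $Y_m(\lambda)+\beta\lambda^2$ has a zero in $\mathbb H$.
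\end{lemma}

\begin{proof}
Choose $r>0$ with $m\arctan r=5\pi/4$. Then $\operatorname{Im}Y_m(\mathrm ir)<0$. The continuous function $2\phi-\operatorname{Arg}Y_m(re^{\mathrm i\phi})$ is zero at $\phi=0$ and exceeds $\pi$ at $\phi=\pi/2$. It therefore equals $\pi$ at some $\phi\in(0,\pi/2)$. For $\lambda=re^{\mathrm i\phi}$, the number $\beta=-Y_m(\lambda)/\lambda^2$ is positive.
\end{proof}

\noindent\emph{Case 1: G1 fails.} Let a form $X_i$ of a modified protein catalyze a conversion $j$. By simplicity, $j$ belongs to a second protein, and no other conversion of either protein has its enzyme in one of these two proteins.

We use (A1). On a circuit of $n$ conversions through $X_i$, take $J=k=1$, $w_i=L$, and $w=1$ at the other forms. This is a return circuit of strength $L$. Let $\beta$ be given by Lemma \ref{l.core} for $m=2n-1$. On a circuit through $j$, take $J=\beta L^2$, and put $w_{\sigma(j)}=1/(\beta L)$ and $k_j=L$. Then $\kappa_j=L$ and $\mu_j=\beta L^3$, while the other conversions of the second protein have $\kappa=\mu=0$.

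With $x_i=1$, the equations for $c_j$ and $x_{\sigma(j)}$ give $c_j=\beta L^3\lambda/(\lambda+L)^2$. The equation for $x_i$ becomes
\[
\frac\lambda L+Y_m(\lambda)+\frac{\beta\lambda^2}{(1+\lambda/L)^2}=0 .
\]
As $L\to\infty$, the left side tends to $Y_m+\beta\lambda^2$ locally uniformly on $\mathbb H$. By Hurwitz's theorem it has a zero in $\mathbb H$ for large $L$.

\medskip\noindent\emph{Case 2: G1 holds and G2 fails.} An enzyme $E$ catalyzes a conversion $j:X_p\to X_q$ of a protein with at least three forms. It also catalyzes a conversion $g$, which belongs to another protein by simplicity.

We use (A2), with $\mu$ supported on $j$ and $g$. Put $x_E=1$, and solve all the equations \eqref{e.eig} except the one for $x_E$. This gives functions $c_j(\lambda)$ and $c_g(\lambda)$, proportional to $\mu_j$ and $\mu_g$ respectively. The remaining equation is
\begin{equation}\label{e.match}
1+c_j(\lambda)+c_g(\lambda)=0 .
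\end{equation}
Call a locally uniform limit on $\mathbb H$ of functions $c_j$ a \emph{response} of $j$, and similarly for $g$. Responses are closed under positive multiples and locally uniform limits.

With only $g$ active in its protein, we have $c_g=\mu_g\lambda/((\lambda+\kappa_g)(\lambda+k_g))$. Taking $\kappa_g=k_g=0$, or letting both tend to infinity, shows that $1/\lambda$ and $\lambda$ are responses of $g$. We claim that $Y_m/\lambda$ or $\lambda/Y_m$ is a response of $j$ for some $m\ge3$.

Suppose first that a second conversion leaves $X_p$. Extend it to a return circuit of strength $L$ at $X_p$. This circuit does not use $j$. Take $k_j=0$, so that $j$ delivers nothing to $X_q$. Then
\[
c_j=\frac{\mu_j(\lambda+LY_m)}{\lambda(\lambda+LY_m+\kappa_j)} .
\]
Put $\mu_j=\kappa_j/L$. Letting $\kappa_j\to\infty$ and then $L\to\infty$ gives the response $Y_m/\lambda$.

Now suppose that $j$ is the only conversion leaving $X_p$. If the rest of the protein returns the flux $k_jc_j$ to $X_p$ multiplied by a factor $H(\lambda)$, where $|H|<1$ on $\mathbb H$, then
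\[
c_j=\frac{\mu_j\lambda}{\lambda(\lambda+k_j)+\kappa_j\big(\lambda+k_j(1-H)\big)} .
\]
Taking $\kappa_j=k_j\to\infty$ and $\mu_j=k_j^2$ shows that $\lambda/(1-H)$ is a response. There are two possibilities.
\begin{enumerate}
\item The conversion $j$ lies on a circuit of $n\ge3$ conversions. Give the other conversions of the circuit $\kappa=k=1$. Then $1-H=Y_{2n-2}$, as required.
\item Every circuit through $j$ has two conversions. Then there is a conversion $f:X_q\to X_p$. By strong connectivity, some conversion leads from $X_q$ to a third form. Extend it to a return circuit of strength $L$ at $X_q$. This circuit avoids $X_p$, since otherwise it would contain $j$ and have at least three conversions. Hence
\[
H=\frac{k_f}{\lambda+k_f}\cdot\frac{\kappa_f}{\lambda+\kappa_f+LY_m}.
\]
As $k_f\to\infty$, we obtain the response $\lambda(\lambda+\kappa_f+LY_m)/(\lambda+LY_m)$. Multiply it by $L/\kappa_f$. Letting $\kappa_f\to\infty$ and then $L\to\infty$ gives $\lambda/Y_m$.
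\end{enumerate}

This proves the claim. With $\beta$ from Lemma \ref{l.core}, one of the functions
\[
\frac{Y_m}\lambda+\beta\lambda,\qquad \frac\lambda{Y_m}+\frac1{\beta\lambda}
\]
is the sum of a response of $j$ and a response of $g$. Each has an isolated zero in $\mathbb H$. By Hurwitz's theorem, $\eta+c_j+c_g$ has a zero in $\mathbb H$ for suitable finite parameters and a small $\eta>0$. Dividing $\mu_j$ and $\mu_g$ by $\eta$ gives a solution of \eqref{e.match}.

\medskip\noindent\emph{Case 3: G1 and G2 hold and G3 fails.} By G1, a cycle in the interaction graph alternates between enzymes and modified proteins. Its enzymes are not private, so by G2 its modified proteins have two forms. It is therefore a ring \eqref{e.ring}. Let $P_l$ be the product of $j_l$.

We use (A1). Take $J=1$ on all $j_l$ and $f_l$, $k_{j_l}=1$, $w=1$ at each $E_l$, and $w=\eta>0$ at each $P_l$. Since $n\ge2$, there is an $n$th root of unity $\zeta$ with $\operatorname{Re}\zeta<0$. Put $x_{E_l}=\zeta^l$. The equations for $c_{j_l}$, $x_{P_l}$ and $c_{f_l}$ give
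\[
c_{j_l}=\frac{\zeta^l}{\lambda+1},\qquad c_{f_l}=\frac{\zeta^{l+1}+\eta\,c_{j_l}/\lambda}{\lambda+\eta}.
\]
The enzyme equations $x_{E_{l+1}}+c_{j_{l+1}}+c_{f_l}=0$ all reduce to
\[
\lambda\big[(\lambda+1)(\lambda+\eta)+2\lambda+1+\eta\big]+\eta/\zeta=0 .
\]
At $\eta=0$ this polynomial has a simple root $\lambda=0$. For small $\eta>0$, the root moves to $\lambda=-\eta/\zeta+O(\eta^2)$, which lies in $\mathbb H$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{radhawi23} M. Ali Al-Radhawi, Graphical characterizations of robust stability in biological interaction networks, arXiv:2302.05090 (2023).

\bibitem{learn} M. Ali Al-Radhawi, D. Angeli and E. D. Sontag, A computational framework for a Lyapunov-enabled analysis of biochemical reaction networks, \emph{PLoS Comput. Biol.} 16 (2020), e1007681.

\bibitem{contraction} M. Ali Al-Radhawi, D. Angeli and E. D. Sontag, On structural contraction of biological interaction networks, arXiv:2307.13678.

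\bibitem{amari16} S. Amari, \emph{Information Geometry and Its Applications}, Springer, 2016.

\bibitem{angeli07} D. Angeli, P. De Leenheer and E. D. Sontag, A Petri net approach to the study of persistence in chemical reaction networks, \emph{Math. Biosci.} 210 (2007), 598--618.

\bibitem{angeli08} D. Angeli and E. D. Sontag, Translation-invariant monotone systems, and a global convergence result for enzymatic futile cycles, \emph{Nonlinear Anal. Real World Appl.} 9 (2008), 128--140.

\bibitem{clarke80} B. L. Clarke, Stability of complex reaction networks, \emph{Adv. Chem. Phys.} 43 (1980), 1--215.

\bibitem{conradi17} C. Conradi, E. Feliu, M. Mincheva and C. Wiuf, Identifying parameter regions for multistationarity, \emph{PLoS Comput. Biol.} 13 (2017), e1005751.

\bibitem{conradi15} C. Conradi and A. Shiu, A global convergence result for processive multisite phosphorylation systems, \emph{Bull. Math. Biol.} 77 (2015), 126--155.

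\bibitem{conradi18} C. Conradi and A. Shiu, Dynamics of posttranslational modification systems: recent progress and future directions, \emph{Biophys. J.} 114 (2018), 507--515.

\bibitem{duvall} A. Duvall, M. Ali Al-Radhawi, D. D. Jatkar and E. D. Sontag, Interplay between contractivity and monotonicity for reaction networks, arXiv:2404.18734.

\bibitem{eithun17} M. Eithun and A. Shiu, An all-encompassing global convergence result for processive multisite phosphorylation systems, \emph{Math. Biosci.} 291 (2017), 1--9.

\bibitem{feliu12} E. Feliu and C. Wiuf, Enzyme-sharing as a cause of multi-stationarity in signalling systems, \emph{J. R. Soc. Interface} 9 (2012), 1224--1232.

\bibitem{fox13} M. J. Fox and J. S. Shamma, Population games, stable games, and passivity, \emph{Games} 4 (2013), 561--583.

\bibitem{horn72} F. Horn and R. Jackson, General mass action kinetics, \emph{Arch. Ration. Mech. Anal.} 47 (1972), 81--116.

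\bibitem{maeda78} H. Maeda, S. Kodama and Y. Ohta, Asymptotic behavior of nonlinear compartmental systems: nonoscillation and stability, \emph{IEEE Trans. Circuits Syst.} 25 (1978), 372--378.

\bibitem{moylan78} P. J. Moylan and D. J. Hill, Stability criteria for large-scale systems, \emph{IEEE Trans. Automat. Control} 23 (1978), 143--149.

\bibitem{willems72} J. C. Willems, Dissipative dynamical systems, Part I: General theory, \emph{Arch. Ration. Mech. Anal.} 45 (1972), 321--351.

\end{thebibliography}

\end{document}
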